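\documentclass{article}

\usepackage{amsmath,amssymb,amsfonts}
\usepackage{theorem}
\usepackage{hyperref}

\theoremstyle{change}
\newtheorem{theorem}{Theorem:}[section]
\newtheorem{proposition}[theorem]{Proposition:}
\newtheorem{lemma}[theorem]{Lemma:}
\newtheorem{corollary}[theorem]{Corollary:}
{\theorembodyfont{\rmfamily}\newtheorem{remark}[theorem]{Remark:}}
\newenvironment{proof}{\noindent{\bf Proof:}}{\hspace*{\fill}$\Box$\medskip}

\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\fn}{\mathfrak{n}}
\newcommand{\fp}{\mathfrak{p}}
\newcommand{\fv}{\mathfrak{v}}
\newcommand{\sltwo}{\mathfrak{sl}(2,\mathbb{R})}
\newcommand{\Ad}{\operatorname{Ad}}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\id}{\operatorname{id}}
\newcommand{\inner}{\operatorname{int}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\gap}{\operatorname{gap}}
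\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Jac}{\operatorname{Jac}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\ep}{\varepsilon}
\newcommand{\Terg}{\Theta_{\mathrm{erg}}}
\newcommand{\AC}{\mathcal{A}}
\newcommand{\MC}{\mathcal{M}}
\newcommand{\QC}{\mathcal{Q}}
\newcommand{\UC}{\mathcal{U}}
\newcommand{\WC}{\mathcal{W}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}}

\begin{document}

\title{Nonuniformly Hyperbolic Chain Control Sets on Flag Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider right-invariant control systems with compact convex control range on a connected non-compact semisimple Lie group with finite center. We ask whether a chain control set on a flag manifold has to be uniformly hyperbolic if no ergodic measure on its lift has a zero Lyapunov exponent, and we prove that this holds for all systems exactly when the flag manifold is a product of real projective lines. More precisely, we determine for each such group which pairs can be formed by the flag type of the control flow and its ergodic counterpart. Two inputs suffice to realize all of these pairs. For split groups they are realized by single-input systems satisfying the Lie algebra rank condition.
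\end{abstract}

\section{Introduction}

Let $G$ be a connected non-compact semisimple Lie group with finite center, and consider a right-invariant control-affine system on $G$ with compact convex control range. Its chain control sets $E_{\Theta,w}$ on a flag manifold $\F_\Theta$ are governed by a single subset $\Theta(\phi)$ of the set $\Sigma$ of simple roots, the flag type of the control flow $\phi$ (cf.~Braga Barros and San Martin \cite{BSM}, San Martin and Seco \cite{SMS}). Da Silva and Kawan \cite{DK1} split the tangent bundle over $E_{\Theta,w}$ into a stable, a center and an unstable part, and showed that uniform hyperbolicity is equivalent to $\langle\Theta(\phi)\rangle\subset w\langle\Theta\rangle$. This property is the main hypothesis of their formula for the invariance entropy \cite{DK2}. They attribute its failure to zero Lyapunov exponents in the center bundle. One would therefore like to add a further equivalent condition to their theorem: no periodic trajectory, or at least no ergodic measure, over $E_{\Theta,w}$ has a zero exponent. For uniform exponential stability, the corresponding test by ergodic measures is always valid (cf.~Sturman and Stark \cite{SSt}).

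We determine exactly how far such an improvement is possible. Let $\Terg$ be the set of simple roots which vanish on the Lyapunov vector of at least one ergodic measure. We prove that a pair of subsets of $\Sigma$ occurs as $(\Terg,\Theta(\phi))$ if and only if the first is contained in the second and their difference contains no root belonging to an ideal isomorphic to $\sltwo$ (Theorem \ref{thm_main}). Two inputs are always enough. If $G$ is split, one input is enough and the system can be chosen to satisfy the Lie algebra rank condition on $G$. For the other groups we make no claim about this condition. It follows that ergodic measures detect uniform hyperbolicity on $\F_\Theta$, for all systems, precisely when $\F_\Theta$ is a product of real projective lines. The smallest instance of our main construction is
\begin{equation}\label{eq_sl3}
  \dot x=\begin{pmatrix}2u&1+u&0\\ 1-u&0&1-u\\ 0&1+u&-2u\end{pmatrix}x,\qquad |u(t)|\leq\rho.
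\end{equation}
For $\rho<1$ this system has three uniformly hyperbolic chain control sets in the projective plane. For $\rho=1$ the whole plane is one chain control set and every direction is a center direction, although every ergodic measure still has three distinct Lyapunov exponents. We also show that the phenomenon is not confined to isolated values of $\rho$: on $\mathrm{Sp}(6,\R)$ it can persist for $1\leq\rho\leq\bar\rho$, with $\bar\rho$ arbitrarily large (Theorem \ref{thm_interval}).

For general flows on flag bundles, Alves and San Martin \cite{ASM} characterized when the Oseledets and the Morse decomposition agree. For control flows, the Lyapunov exponents on $\F_\Theta$ were described in \cite{DK3}, and Ayala, Da Silva and San Martin \cite{ADS} compared $\Theta(\phi)$ with the flag type of the system semigroup. Non-hyperbolic diffeomorphisms with only hyperbolic measures were found by Cao, Luzzatto and Rios \cite{CLR}. The mechanism that destroys uniformity in our examples is the heteroclinic connection, which Avila, Bochi and Yoccoz \cite{ABY} studied for finite subsets of $\mathrm{Sl}(2,\R)$ (see also Bochi and Rams \cite{BRa}). The difficulty for a control system is that all convex combinations of the vector fields are available, and on $\mathrm{Sl}(2,\R)$ this rules such examples out. In higher rank we control these combinations by total positivity, which goes back to Schwarz \cite{Sch} for differential equations and to Lusztig \cite{Lu2} for general split groups. Finally, periodic controls decide the stability of linear switched systems in real dimension three (Bochi and Morris \cite{BMo}), but not in general (Morris \cite{Mor}). By \eqref{eq_sl3}, not even all ergodic measures decide hyperbolicity in dimension three.

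In Section \ref{sec_flagtypes} we express both flag types through the Cartan projection. Section \ref{sec_positive} treats positive bilinear systems with one input. Section \ref{sec_simple} contains the constructions on simple groups and the obstruction for $\sltwo$. The main results are proved in Section \ref{sec_main}.

Notation: We write $\N_0\Delta$ for the set of linear combinations of elements of $\Delta$ with nonnegative integer coefficients, $\ep_i$ for the standard basis vectors and $E_{ij}$ for the matrix units. The singular values of an invertible matrix $M$ are $s_1\geq s_2\geq\cdots$, and
\begin{equation*}
  \gap M:=\log\frac{s_1}{s_2}=\log\frac{\|M\|^2}{\|\Lambda^2M\|}.
\end{equation*}
A function $f(t,u)$ \emph{grows uniformly} if there are $\mu,C>0$ with $f(t,u)\geq\mu t-C$ for all $t\geq0$ and all control functions $u$.

\section{Control Flows and Flag Types}\label{sec_flagtypes}

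In this section, we fix the setting and collect the known results that we use. General references are Colonius and Kliemann \cite{CKl} and Helgason \cite{Hel}.

\subsection{Right-Invariant Systems}

Let $G$ be as in the introduction, with Lie algebra $\fg$. We fix a Cartan involution $\zeta$ with maximal compact subgroup $K$, a maximal abelian subspace $\fa$ of its $(-1)$-eigenspace and a Weyl chamber $\fa^+$. The simple restricted roots form the set $\Sigma$, and $\WC$ is the Weyl group. For $\Theta\subset\Sigma$, we denote by $\langle\Theta\rangle$ the set of roots in the span of $\Theta$, by $\fa_\Theta$ their common kernel, and by $\WC_\Theta$ the group generated by their reflections, with longest element $w_\Theta$. The flag manifold of type $\Theta$ is $\F_\Theta=G/P_\Theta$, and $\F=\F_\emptyset$ is the maximal one. For $H\in\cl\fa^+$, the simple roots vanishing at $H$ form the set $\Theta(H)$.

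A \emph{right-invariant system with $m$ inputs} consists of an affine map $X:\R^m\to\fg$ and a compact convex set $U\subset\R^m$ with $0\in\inner U$. We call it \emph{accessible} if $X(U)$ generates $\fg$, which is the Lie algebra rank condition on $G$. The measurable functions $u:\R\to U$ form a space $\UC$ which is compact and metrizable in the weak$^*$-topology, and the shift $\theta_tu=u(\cdot+t)$ on it is chain transitive. The solution $\psi_{t,u}$ of $\dot g=X(u(t))g$, $g(0)=1$, depends continuously on $(t,u)$. The control flow on $\UC\times G$ and on $\UC\times\F_\Theta$ is $\phi_t(u,x)=(\theta_tu,\psi_{t,u}x)$.

The chain control sets on $\F_\Theta$ are the projections of the chain recurrent components of $\phi$, which are called their \emph{lifts}. A chain control set is \emph{uniformly hyperbolic} if the tangent spaces over its lift split continuously and invariantly into two subspaces which $(\rmd\psi_{t,u})_x$ contracts and expands, respectively, at uniform exponential rates. The following is contained in \cite[Thm.~4.1, Props.~4.2, 4.7 and 5.2, Thm.~5.5]{DK1}; see also \cite{BSM,SMS} for (i) and (iii).

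\begin{theorem}\label{thm_known}
There is a set $\Theta(\phi)\subset\Sigma$, the \emph{flag type} of $\phi$, with these properties:
\begin{enumerate}
\item[(i)] The chain control sets $E_{\Theta,w}$ on $\F_\Theta$ and their lifts $\MC_\Theta(w)$ are parametrized by $\WC_{\Theta(\phi)}\backslash\WC/\WC_\Theta$. The fibers of the lifts over $\UC$ are nonempty compact connected manifolds, equal to $\F_\Theta$ if $\Theta(\phi)=\Sigma$. The only attractor among the lifts is $\MC_\Theta(1)$.
\item[(ii)] $E_{\Theta,w}$ is uniformly hyperbolic iff the fibers of $\MC_\Theta(w)$ are points iff $\langle\Theta(\phi)\rangle\subset w\langle\Theta\rangle$.
\item[(iii)] Let $Z_\phi$ be the centralizer of $\fa_{\Theta(\phi)}$ in $G$ and $K_\phi=Z_\phi\cap K$. There is a compact $K_\phi$-subbundle $R_\phi\subset\UC\times G$ such that $R_\phi\cdot Z_\phi$ is $\phi$-invariant. There are $\mu,C>0$ such that $\alpha(Y)\geq\mu t-C$ for all $\alpha\in\Sigma\backslash\Theta(\phi)$ whenever $\psi_{t,u}g=g'\exp Y$ with $t\geq0$, $Y\in\fa$ and $(u,g),(\theta_tu,g')\in R_\phi$.
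\end{enumerate}
\end{theorem}

An ergodic measure of $\phi$ on $\UC\times\F_\Theta$ is \emph{hyperbolic} if none of the Lyapunov exponents of $(\rmd\psi_{t,u})_x$ with respect to it is zero. We call a chain control set \emph{nonuniformly hyperbolic} if it is not uniformly hyperbolic, but all ergodic measures on its lift are hyperbolic.

\subsection{The Cartan Projection}

The Cartan projection $\kappa:G\to\cl\fa^+$ is defined by $g\in K\exp(\kappa(g))K$. Multiplying $g$ on either side by elements of a compact set changes $\kappa(g)$ by a bounded amount. For an ergodic probability measure $\nu$ of the shift, the \emph{Lyapunov vector}
\begin{equation*}
  \lambda(\nu):=\lim_{t\to\infty}\frac1t\kappa(\psi_{t,u})\in\cl\fa^+
\end{equation*}
exists almost everywhere and in $L^1(\nu)$, by the subadditive ergodic theorem. We define the \emph{ergodic flag type} by
\begin{equation*}
  \Terg:=\{\alpha\in\Sigma\ :\ \alpha(\lambda(\nu))=0\mbox{ for some ergodic }\nu\}.
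\end{equation*}

Let $V$ be a finite-dimensional real $\fg$-module and $\Psi_{t,u}$ the fundamental matrix of $\dot v=X(u(t))v$. For a suitable inner product, the singular values of $\Psi_{t,u}$ are the numbers $\exp\chi(\kappa(\psi_{t,u}))$, where $\chi$ runs through the weights of $\fa$ in $V$. We say that $V$ is \emph{adapted to} $\alpha\in\Sigma$ if it has a weight $\omega$ of multiplicity one such that $\omega-\alpha$ is a weight and all weights other than $\omega$ lie in $\omega-\alpha-\N_0\Sigma$. In this case, for any inner product,
\begin{equation}\label{eq_gapkappa}
  \gap\Psi_{t,u}=\alpha(\kappa(\psi_{t,u}))+O(1).
\end{equation}

We will use the theorem of Bochi and Gourmelon \cite{BGo}: if $\log(s_k/s_{k+1})(\Psi_{t,u})$ grows uniformly, then there is a continuous invariant dominated splitting $V=L(u)\oplus F(u)$ with $\dim L(u)=k$. Up to bounded factors, $s_k$ is then the least expansion of $\Psi_{t,u}$ on $L(u)$, and $s_{k+1}$ is its norm on $F(u)$. The next lemma translates this theorem into the language of flag types.

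\begin{lemma}\label{lem_flagtype}
A simple root $\alpha$ lies outside $\Theta(\phi)$ iff $\alpha(\kappa(\psi_{t,u}))$ grows uniformly. In particular, $\Terg\subset\Theta(\phi)$.
\end{lemma}

\begin{proof}
By Theorem \ref{thm_known}(iii), $\psi_{t,u}g=g'z$ with $(u,g),(\theta_tu,g')\in R_\phi$ and $z\in Z_\phi$. We use the Cartan decomposition of $Z_\phi$ and absorb its $K_\phi$-factors into $g$ and $g'$. Then $z=\exp Y$ with $Y\in\fa$ and $\beta(Y)\geq0$ for $\beta\in\Theta(\phi)$. The other simple roots satisfy $\alpha(Y)\geq\mu t-C$. Hence, $Y\in\cl\fa^+$ for $t\geq C/\mu$, and $\kappa(\psi_{t,u})-Y$ is bounded. This proves one implication.

For the converse, put $\Theta=\Sigma\backslash\{\alpha\}$. By Tits \cite{Tit}, there is an irreducible module $V$ adapted to $\alpha$ such that the orbit of the highest weight line in $\mathbb{P}(V)$ is $\F_\Theta$. By \eqref{eq_gapkappa}, there is a dominated splitting with $\dim L(u)=1$. Since $\F_\Theta$ spans $V$, it contains lines $x_t$ whose angles with $F(\theta_{-t}u)$ are bounded below. Then $\Psi_{t,\theta_{-t}u}x_t\to L(u)$, so $L(u)\in\F_\Theta$. The graph of $L$ is a chain transitive attractor in $\UC\times\F_\Theta$ and therefore equals $\MC_\Theta(1)$. Theorem \ref{thm_known}(ii) now gives $\alpha\notin\Theta(\phi)$.
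\end{proof}

Thus both flag types depend only on $\kappa(\psi_{t,u})$. Consequently, they are the same for locally isomorphic groups, and they can be computed separately in each non-compact simple ideal of $\fg$. If we identify simple roots with walls of $\fa^+$, they can also be computed in any $\zeta$-stable semisimple subalgebra which contains $X(U)$ and $\fa$ and has $\fa^+$ as a Weyl chamber.

The following lemma can be read off from \cite{DK3}. We include a short argument.

\begin{lemma}\label{lem_measures}
If $\Terg=\emptyset$, then every ergodic measure on $\UC\times\F_\Theta$ is hyperbolic, for every $\Theta$.
\end{lemma}

\begin{proof}
The measure lifts to an ergodic measure on $\UC\times\F$, and the tangent spaces of $\F_\Theta$ are quotients of those of $\F$. So we may assume $\Theta=\emptyset$. Let $\nu$ be the marginal on $\UC$, let $\fp=\fm\oplus\fa\oplus\fn^+$ be the minimal parabolic subalgebra, and let $\fn_x\subset\fp_x$ be the conjugates of $\fn^+\subset\fp$ that belong to $x\in\F$. Since $\lambda(\nu)$ is regular, zero is an exponent of $\Ad(\psi_{t,u})$ with multiplicity $\dim(\fm\oplus\fa)$. The exponents of this cocycle are those on $\fn_x$, on $\fp_x/\fn_x$ and on $\fg/\fp_x=T_x\F$ taken together. On $\fp_x/\fn_x\cong\fm\oplus\fa$ it acts by isometries, so no zero exponent is left for $T_x\F$.
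\end{proof}

\section{Positive Systems with One Input}\label{sec_positive}

Inequalities between matrices are meant entrywise. For an invertible $d\times d$ matrix $M\geq0$, $d\geq2$, Birkhoff's contraction coefficient is
\begin{equation*}
  \tau(M)=\tanh\Bigl(\frac14\max_{i,j,k,l}\log\frac{m_{ik}m_{jl}}{m_{il}m_{jk}}\Bigr)<1
\end{equation*}
if all entries are positive, and $\tau(M)=1$ otherwise. It is submultiplicative (cf.~\cite{Bir} and \cite[Ch.~3]{Sen}). Since $\tanh2x\leq2\tanh x$ for $x\geq0$, every $2\times2$ minor of $M$ is at most $4\tau(M)\max m_{ij}^2$ in absolute value. Hence, with a constant depending only on $d$,
\begin{equation}\label{eq_birkhoff}
  \gap(M_n\cdots M_1)\geq-\sum_{j=1}^n\log\tau(M_j)-C_d.
\end{equation}

Let $X_+$ and $X_-$ be $d\times d$ matrices with nonnegative off-diagonal entries such that $X_++X_-$ is irreducible. In this section, $\Psi_{t,u}$ is the fundamental matrix for
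\begin{equation}\label{eq_segment}
  X(u)=\frac{1+u}{2}X_++\frac{1-u}{2}X_-,\qquad U=[-1,1].
\end{equation}
An interval $[a,b]$ is called \emph{mixed} for $u\in\UC$ if $|\int_a^bu|<b-a$.

\begin{lemma}\label{lem_mixed}
There is $c>0$ with $\Psi_{t,u}\geq\rme^{-ct}\id$ for all $t\geq0$ and $u\in\UC$. If $[0,t]$ contains $d$ mixed intervals with disjoint interiors, then all entries of $\Psi_{t,u}$ are positive.
\end{lemma}

\begin{proof}
Choose $c$ with $X_\pm+c\id\geq0$. The Peano--Baker series gives
\begin{equation*}
  \rme^{ct}\Psi_{t,u}\geq\id+\int_0^t(X(u(s))+c\id)\,\rmd s.
\end{equation*}
So the transition matrix of a mixed interval is positive on the diagonal and wherever $X_++X_-$ is positive. Irreducibility implies the second assertion.
\end{proof}

\begin{proposition}\label{prop_positive}
Assume that each of $X_\pm$ has an algebraically simple real eigenvalue which exceeds the real parts of its other eigenvalues, and let $P_\pm$ be the corresponding spectral projections.
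\begin{enumerate}
\item[(i)] Every ergodic measure $\nu$ on $\UC$ satisfies $\lim_{t\to\infty}\frac1t\int\gap\Psi_{t,u}\,\rmd\nu>0$.
\item[(ii)] The function $\gap\Psi_{t,u}$ grows uniformly iff $P_-P_+\neq0$ and $P_+P_-\neq0$.
\end{enumerate}
\end{proposition}

\begin{proof}
Adding multiples of the identity to $X_\pm$ does not change the gap, so we may assume that both leading eigenvalues are zero. Then $\rme^{tX_\pm}\to P_\pm=v_\pm\ell_\pm$, with nonnegative columns $v_\pm$ and nonnegative rows $\ell_\pm$ satisfying $\ell_\pm v_\pm=1$.

\emph{Step 1.} We prove (i). It is clear for the Dirac measures at the constant controls $\pm1$. These two are the only controls for which no interval $[s,s+1]$ with rational $s$ is mixed. So for any other ergodic $\nu$, the interval $[0,1]$ is mixed with positive probability. By Poincar\'e recurrence and Lemma \ref{lem_mixed}, there is $T$ such that $\tau(\Psi_{T,u})<1$ with positive probability. The claim follows, since \eqref{eq_birkhoff} yields
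\begin{equation*}
  \int\gap\Psi_{nT,u}\,\rmd\nu\geq-n\int\log\tau(\Psi_{T,u})\,\rmd\nu-C_d.
\end{equation*}

\emph{Step 2.} Suppose that the gap grows uniformly. Up to a bounded factor, $\|\Psi_{t,u}\|$ is then the expansion on an invariant line $L(u)$, which is multiplicative along trajectories. For a control with one switch this gives
\begin{equation*}
  \|\rme^{tX_\mp}\rme^{tX_\pm}\|\geq c_0\|\rme^{tX_\mp}\|\,\|\rme^{tX_\pm}\|
\end{equation*}
with $c_0>0$ independent of $t$. Letting $t\to\infty$, we obtain $P_\mp P_\pm\neq0$.

\emph{Step 3.} Conversely, suppose that $p:=\min\{1,\ell_-v_+,\ell_+v_-\}>0$. We first treat controls which are close to $\pm1$ most of the time. For large $T$ and small $\eta>0$, the inequality $\pm\int_0^Tu>T-\eta$ forces $\Psi_{T,u}$ to be close to the rank one matrix $P_\pm$. As $\Psi_{T,u}\geq0$, we can fix $T$ and $\eta$ such that it implies
\begin{equation*}
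  \Psi_{T,u}\geq\tfrac12P_\pm,\qquad\|\Lambda^2\Psi_{T,u}\|\leq\rme^{-1}(p/2)^2.
\end{equation*}
Divide $[0,nT]$ into $n$ blocks of length $T$. Call a block \emph{well mixed} if the integral of $u$ over it has absolute value at most $T-\eta$, and let $r$ be the number of such blocks. We bound their transition matrices below by $\rme^{-cT}\id$ and the remaining ones by $\frac12P_\pm$. With constants $c_1,C_1>0$ we get
\begin{equation*}
  \|\Psi_{nT,u}\|\geq c_1\rme^{-cTr}(p/2)^{n-r},\qquad
  \|\Lambda^2\Psi_{nT,u}\|\leq C_1^r\,\rme^{-(n-r)}(p/2)^{2(n-r)}.
\end{equation*}
Hence, $\gap\Psi_{nT,u}\geq n-C_2r-C_2$ for some $C_2\geq1$. If $r\leq n/(2C_2)$, this is at least $n/2-C_2$.

\emph{Step 4.} Now let $r>n/(2C_2)$. Fix an integer $l\geq4C_2d$ and group the blocks into $\lfloor n/l\rfloor$ windows of $l$ consecutive blocks. Let $k$ be the number of windows with at least $d$ well mixed blocks. Then $r\leq kl+dn/l+l$, so that $k\geq n/(4C_2l)-1$. The controls with at least $d$ well mixed blocks in $[0,lT]$ form a compact subset of $\UC$, on which $\Psi_{lT,u}$ is positive by Lemma \ref{lem_mixed}. Therefore, $\tau(\Psi_{lT,u})\leq\tau_0<1$ on this set, and \eqref{eq_birkhoff} gives $\gap\Psi_{nT,u}\geq-k\log\tau_0-C_d$.

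In both cases we have a lower bound which is linear in $n$ and independent of $u$. Since the gap changes by a bounded amount during a time $T$, (ii) follows.
\end{proof}

\section{Systems on Simple Lie Groups}\label{sec_simple}

\subsection{Systems Built from Simple Root Vectors}

For each $\beta\in\Sigma$ choose $e_\beta$ in the root space $\fg_\beta$ and put $f_\beta=-\zeta e_\beta$, normalized such that $h_\beta=[e_\beta,f_\beta]\in\fa$ satisfies $\beta(h_\beta)=2$. For $\beta\neq\gamma$ we have $[e_\beta,f_\gamma]=0$, because $\beta-\gamma$ is not a root, and the Serre relations follow from the representation theory of $\sltwo$. So these vectors generate a $\zeta$-stable split semisimple subalgebra $\fg'$ with Cartan subalgebra $\fa$ and simple roots $\Sigma$ (compare Borel and Tits \cite[Sec.~7]{BTi}). The group $G$ is \emph{split} if $\fg'=\fg$.

Given a partition $\Sigma=I\sqcup J$ and $H_\pm\in\fa$, we consider the system \eqref{eq_segment} on $G$ with
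\begin{equation}\label{eq_xpm}
  X_+=H_++\sum_{\beta\in I}e_\beta+\sum_{\beta\in J}f_\beta,\qquad
  X_-=H_-+\sum_{\beta\in I}f_\beta+\sum_{\beta\in J}e_\beta.
\end{equation}
Its flag types can be computed in $\fg'$. The link to Section \ref{sec_positive} is the following consequence of Lusztig's work.

\begin{lemma}\label{lem_lusztig}
Let $\fg$ be simple and $\alpha\in\Sigma$. There is a $\fg'$-module $V$ adapted to $\alpha$, whose highest weight $\omega$ satisfies $\omega(h_\alpha)=1$ and $\omega(h_\beta)=0$ for $\beta\neq\alpha$, with a basis of weight vectors in which all $e_\beta,f_\beta$ are nonnegative matrices and $\sum_\beta(e_\beta+f_\beta)$ is an irreducible matrix.
\end{lemma}

\begin{proof}
If $\fg'$ is simply laced, take the fundamental module with its canonical basis. Nonnegativity is \cite[Thm.~22.1.7]{Lu1}; see also \cite[Sec.~3]{Lu2}. By nonnegativity, a coordinate subspace invariant under $\sum(e_\beta+f_\beta)$ is a submodule, which gives irreducibility.

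Otherwise, $\fg'$ is the fixed algebra of a diagram automorphism of a simply laced split simple algebra. Each of $e_\beta,f_\beta,h_\beta$ is the sum of the corresponding generators over an orbit of pairwise non-adjacent nodes, and the simple roots of this orbit restrict to $\beta$. The fundamental module of the larger algebra for a node in the orbit of $\alpha$ has all the required properties.
\end{proof}

\begin{lemma}\label{lem_criterion}
Let $\fg$ be simple, $H_+\in\cl\fa^+$ and $H_-\in w\fa^+$ with $w\in\WC$. Then $\Terg=\Theta(H_+)$. For $\alpha\in\Sigma\backslash\Theta(H_+)$ and $\omega$ as in Lemma \ref{lem_lusztig}, the following holds:
\begin{enumerate}
\item[(i)] If $\alpha\in I$ and $w\omega\notin\omega-\N_0I$, then $\alpha\in\Theta(\phi)$.
\item[(ii)] If $\alpha\in J$ and $w\omega\notin\omega-\N_0J$, then $\alpha\in\Theta(\phi)$.
\item[(iii)] If $\alpha\in J$ and $w\omega\in\WC_J\,\omega$, then $\alpha\notin\Theta(\phi)$.
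\end{enumerate}
\end{lemma}

\begin{proof}
Fix $\alpha\in\Sigma$ and regard $X_\pm$ as matrices on the module $V$ of Lemma \ref{lem_lusztig}. They satisfy the standing assumptions of Section \ref{sec_positive}. Order the basis by the values which the linear form equal to $1$ on $I$ and $-1$ on $J$ takes on the weights. Then $X_+$ and $X_-$ are triangular, so their eigenvalues are the numbers $\chi(H_\pm)$, with $\chi$ running through the weights.

If $\alpha(H_+)=0$, the largest eigenvalue of $X_+$ is attained at both $\omega$ and $\omega-\alpha$. By \eqref{eq_gapkappa}, the constant control $1$ shows that $\alpha\in\Terg$. From now on let $\alpha(H_+)>0$. Then the largest diagonal entry of $X_\pm$ occurs at a single basis vector $b_\pm$, where $b_+$ has weight $\omega$ and $b_-$ has weight $w\omega$. So Proposition \ref{prop_positive} applies, and its first part gives $\alpha\notin\Terg$. By its second part and Lemma \ref{lem_flagtype}, it remains to examine the products of the projections $P_\pm=v_\pm\ell_\pm$.

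(i) Since $\omega-\beta$ is not a weight for $\beta\in J$, the vector $b_+$ is an eigenvector of $X_+$ and spans the image of $P_+$. The sum of the weight spaces with weights in $\omega-\N_0I$ contains $b_+$. It is invariant under $X_-$, because the $e_\beta$ with $\beta\in J$ annihilate it. As it does not contain $b_-$, the leading eigenvalue of $X_-$ does not occur on it. Hence, $P_-P_+=0$.

(ii) Since $\omega-\beta$ is not a weight for $\beta\in I$, the basis vectors other than $b_+$ span an $X_+$-invariant hyperplane, which is $\ker P_+$. The sum of the weight spaces with weights outside $\omega-\N_0J$ lies in this hyperplane. It is invariant under $X_-$, because no term of $X_-$ decreases the $I$-coefficients of $\omega-\chi$. It contains $b_-$, so the leading eigenvalue of $X_-$ occurs on it and it contains $v_-$. Hence, $P_+P_-=0$.

(iii) By triangularity, the diagonal entry of $P_\pm$ at $b_\pm$ is $1$, so $v_\pm$ and $\ell_\pm$ are positive at $b_\pm$. The eigenvalue equation shows that if $v_\pm$ is positive at a basis vector $b$ and $X_\pm b$ has a positive coefficient at $b'\neq b$, then $v_\pm$ is positive at $b'$.

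Under the $e_\beta,f_\beta$ with $\beta\in J$, the vector $b_+$ generates an irreducible module. This module contains $b_-$, because $w\omega\in\WC_J\omega$ has multiplicity one in $V$. So some product of the $f_\beta$, $\beta\in J$, maps $b_+$ to a nonzero multiple of $b_-$, and some product of the $e_\beta$, $\beta\in J$, maps $b_-$ to a nonzero multiple of $b_+$. The former are terms of $X_+$ and the latter are terms of $X_-$. Thus $v_+$ is positive at $b_-$ and $v_-$ is positive at $b_+$, which gives $\ell_-v_+>0$ and $\ell_+v_->0$.
\end{proof}

\begin{proposition}\label{prop_higherrank}
Let $\fg$ be simple and $\Theta_1\subset\Theta_2\subset\Sigma$. Assume that $\dim\fa\geq2$ or $\Theta_1=\Theta_2$. Then there are a partition $\Sigma=I\sqcup J$ and $w\in\WC$ such that the system given by \eqref{eq_segment} and \eqref{eq_xpm} has $\Terg=\Theta_1$ and $\Theta(\phi)=\Theta_2$, for all $H_+\in\cl\fa^+$ with $\Theta(H_+)=\Theta_1$ and all $H_-\in w\fa^+$.
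\end{proposition}

\begin{proof}
For any choice of $I$, $J$ and $w$ we have $\Theta_1=\Terg\subset\Theta(\phi)$. So only the roots $\alpha\notin\Theta_1$ have to be considered, and we may assume $\Theta_1\neq\Sigma$. We use the following fact. If $\Gamma\subset\Sigma$ is connected in the Dynkin diagram and contains $\alpha$, then every root of $\Gamma$ has a positive coefficient in $\omega-w_\Gamma\omega$. Indeed, this is a nonzero element of $\N_0\Gamma$ which is nonnegative on all $h_\beta$, $\beta\in\Gamma$, whereas a zero coefficient next to a positive one would produce a negative value.

If $\Theta_2=\Sigma$, then $\dim\fa\geq2$. We take $I$ and $J$ nonempty and $w=w_\Sigma$. By the fact just mentioned, Lemma \ref{lem_criterion}(i) or (ii) applies to every $\alpha\notin\Theta_1$.

If $\Theta_2\neq\Sigma$, we take $I=\Theta_2$ and $w=w_Jw_I$. For $\alpha\in J$ we have $w\omega=w_J\omega$, so $\alpha\notin\Theta(\phi)$ by Lemma \ref{lem_criterion}(iii). For $\alpha\in I\backslash\Theta_1$, let $\Gamma$ be the component of $\alpha$ in $I$, and put $\omega'=w_I\omega=w_\Gamma\omega$. Then $\omega'(h_\gamma)\geq0$ for all $\gamma\in J$, with strict inequality if $\gamma$ is adjacent to $\Gamma$. Such a $\gamma$ exists, since $\Sigma$ is connected. Hence, $\omega'-w_J\omega'$ is a nonzero combination of roots in $J$. So $w\omega\notin\omega-\N_0I$, and Lemma \ref{lem_criterion}(i) gives $\alpha\in\Theta(\phi)$.
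\end{proof}

In the next lemma, $\fg$ need not be simple.

\begin{lemma}\label{lem_accessible}
For every partition $\Sigma=I\sqcup J$ and every $\Theta_1\subset\Sigma$, the pairs $(H_+,H_-)$ for which $X_+$ and $X_-$ generate $\fg'$ are dense in $\fa_{\Theta_1}\times\fa$.
\end{lemma}

\begin{proof}
These pairs form a Zariski open set, so it suffices to find one with $H_+=0$. Write $X_+=\sum x_\beta$ and $X_-=H_-+\sum y_\beta$, where $\{x_\beta,y_\beta\}=\{e_\beta,f_\beta\}$, and grade $\fg'$ by $\deg x_\beta=1$, $\deg y_\beta=-1$. The $y_\beta$ generate a nilpotent subalgebra, on which $\ad(H_-)$ is invertible if $H_-$ is regular. In this subalgebra we can solve $\rme^{\ad Y}H_-=X_-$ degree by degree. The solution $Y=Y_1+Y_2+\cdots$, $\deg Y_k=-k$, is rational in $H_-$ and satisfies
\begin{equation*}
  Y_1=\sum_\beta\pm\frac{y_\beta}{\beta(H_-)},\qquad[Y_2,H_-]=-\frac12\Bigl[Y_1,\sum_\beta y_\beta\Bigr].
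\end{equation*}
Put $Z=\rme^{-\ad Y}X_+$. Its part of degree $1$ is $X_+$, and its part of degree $-1$ is $\frac12[Y_1,[Y_1,X_+]]-[Y_2,X_+]$.

Fix $\beta$, keep $\beta(H_-)=1$, and let $\gamma(H_-)\to+\infty$ for the other simple roots $\gamma$. Then $Y_1\to\pm y_\beta$, and $Y_2\to0$ because each root occurring in $Y_2$ is, up to sign, a sum of two different simple roots. Since $[y_\beta,[y_\beta,x_\beta]]=-2y_\beta$, the coefficient of $y_\beta$ in $Z$ tends to $-1$. So it is a nonzero rational function of $H_-$.

We can therefore choose $H_-$ such that all $x_\beta$ and $y_\beta$ occur in $Z$ and the roots take distinct nonzero values at $H_-$. The algebra generated by $H_-$ and $Z$ is invariant under $\ad(H_-)$, so it contains every root component of $Z$ and equals $\fg'$. Applying $\rme^{\ad Y}$ finishes the proof.
\end{proof}

\subsection{Real Rank One}

The obstruction for $\sltwo$ is essentially known from the theory of one-dimensional control systems (cf.~\cite[Ch.~8]{CKl}). The following proof shows where convexity enters.

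\begin{proposition}\label{prop_sl2}
If $\fg=\sltwo$ and $\Theta(\phi)\neq\emptyset$, then the Dirac measure at some constant control has Lyapunov vector zero. In particular, $\Terg=\Theta(\phi)$ for every system on this algebra.
\end{proposition}

\begin{proof}
Suppose that there is no such control. Then every $Z\in X(U)$ has two distinct real eigenvalues, so the quadratic form $v\mapsto\det(v,Zv)$ is indefinite. The symmetric matrices $Q_Z$ of these forms make up a compact convex set which misses both cones of semidefinite matrices. By separation, there are a positive semidefinite $S_1$ and a negative semidefinite $S_2$ with $\tr(S_iQ_Z)>0$ for all $Z$. The same inequality holds on the segment $[S_1,S_2]$, which therefore avoids $0$. Its last positive semidefinite point and its first negative semidefinite point have rank one. Writing them as $aa^\top$ and $-bb^\top$, we get
\begin{equation*}
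  \det(a,Za)>0>\det(b,Zb)\quad\mbox{for all }Z\in X(U).
\end{equation*}
So $a$ and $b$ are independent, and we may assume $\det(a,b)>0$. In the basis $(a,b)$, all $Z$ have positive off-diagonal entries. Then the $\Psi_{1,u}$ form a compact set of positive matrices, and \eqref{eq_birkhoff} together with Lemma \ref{lem_flagtype} yields $\Theta(\phi)=\emptyset$.
\end{proof}

On a sphere of higher dimension, the boundary of an invariant region is large enough to carry a trajectory from a sink of one control value to a source of another.

\begin{proposition}\label{prop_rankone}
Let $\fg\not\cong\sltwo$ be simple with $\dim\fa=1$, and let $U\subset\R^2$ be a triangle with $0\in\inner U$. Then there is a system with control range $U$ such that $\Terg=\emptyset$ and $\Theta(\phi)=\Sigma$.
\end{proposition}

\begin{proof}
By the classification of rank one algebras, $\fg$ contains $\mathfrak{so}(3,1)$ or $\mathfrak{su}(2,1)$. After a conjugation, this subalgebra is $\zeta$-stable and contains $\fa$ (Mostow \cite{Mos}). So it suffices to treat $\mathrm{SO}_0(3,1)$ and $\mathrm{SU}(2,1)$, acting by fractional linear maps on the unit sphere $\Sph$ of $\R^3$ and $\mathbb{C}^2$, respectively.

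\emph{Step 1.} We define the system. The matrix $S_a=\left(\begin{smallmatrix}0&a\\ a^*&0\end{smallmatrix}\right)$ induces the vector field $z\mapsto a-(a^*z)z$. Let $\eta=\ep_3$ in the real case and $\eta=i\ep_1$ in the complex case, and put
\begin{equation*}
  H=S_{\ep_2},\qquad N=S_{\ep_1}+E_{21}-E_{12},\qquad X_0=S_\eta.
\end{equation*}
Then $[H,N]=N$, and the vector fields $H$ and $N$ vanish at $p=\ep_2$. Every orbit of $X_0$ converges to one of its zeros $\pm\eta$, and the points $p$ and $p'=\rme^{X_0}p$ are different from each other and from these zeros. Let
\begin{equation*}
  X_1=N+H=\Ad(\rme^{-N})H,\qquad X_2=\Ad(\rme^{X_0})(N-H)=-\Ad(\rme^{X_0}\rme^{N})H,
\end{equation*}
and $X(u)=u_0X_0+u_1X_1+u_2X_2$, where $u_0,u_1,u_2$ are the barycentric coordinates on $U$. The Dirac measures at the three vertices have nonzero Lyapunov vectors. On the other hand,
\begin{equation*}
  \rme^{tX_2}\rme^{X_0}\rme^{tX_1}=\rme^{X_0}\rme^N\rme^{-tH}\rme^{-2N}\rme^{tH}\rme^N=\rme^{X_0}\exp\bigl((2-2\rme^{-t})N\bigr)
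\end{equation*}
stays bounded as $t\to\infty$. By Lemma \ref{lem_flagtype}, $\Theta(\phi)=\Sigma$.

\emph{Step 2.} We show that the hemisphere $D=\{z\in\Sph:\re z_1\geq0\}$ is forward invariant. On $\partial D$ write $z_1=iy$, where $y=0$ in the real case. The derivatives of $\re z_1$ along $X_0$ and $N\pm H$ at such a point are $0$ and
\begin{equation*}
  y^2+(1-\re z_2)\pm y\im z_2,
\end{equation*}
respectively. Since $1-\re z_2=\frac12|z-p|^2\geq|y\im z_2|$, the last expression is positive for $z\neq p$. So $X_0$ is tangent to $\partial D$, the field $X_1$ points strictly inwards except at its zero $p$, and $X_2$ points strictly inwards except at its zero $p'$. Hence, $D$ and $\inner D$ are forward invariant.

\emph{Step 3.} Suppose that $\psi_{t,u}D\not\subset\inner D$ for all $t\geq0$. We claim that $\theta_tu$ converges to a vertex as $t\to\infty$. The compact sets $\{z\in D:\psi_{t,u}z\in\partial D\}$ are nonempty and decrease with $t$, so some trajectory $z(t)$ stays in $\partial D$ for all $t\geq0$. For almost all $t$ we then have $u_1(t)=0$ unless $z(t)=p$, and $u_2(t)=0$ unless $z(t)=p'$. Consequently, $z(t)=\rme^{s(t)X_0}z(0)$ with $s(t)=\int_0^tu_0$.

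If $s$ is unbounded, then $z(t)\to\pm\eta$ and eventually $u_1=u_2=0$. If $s$ is bounded, then $u_0$ is integrable on $[0,\infty)$ and $z(t)$ converges. Hence, $z(t)$ eventually avoids $p$ or $p'$, and one of $u_1,u_2$ eventually vanishes. The claim holds in both cases.

\emph{Step 4.} Let $\nu$ be an ergodic measure other than the three Dirac measures. We show that $\lambda(\nu)\neq0$. Almost every $u$ is recurrent, so by Step 3 it satisfies $\psi_{t,u}D\subset\inner D$ for all large $t$. Choose $T$ and a compact set $D_0\subset\inner D$ such that the compact set $\AC=\{u:\psi_{T,u}D\subset D_0\}$ has measure greater than $1/2$.

The group acts transitively on the pairs of distinct points of $\Sph$, with unimodular stabilizer. So it preserves a measure $k(z,z')\,\rmd z\,\rmd z'$ on these pairs with a positive continuous density. The function $\Phi(z)=\int_{\Sph\backslash D}k(z,z')\,\rmd z'$ is positive and continuous on $\inner D$. If $gD\subset D$, then
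\begin{equation*}
  \Phi(gz)\Jac g(z)=\int_{\Sph\backslash g^{-1}D}k(z,z')\,\rmd z'\leq\Phi(z),
\end{equation*}
with strict inequality if $gD\subset\inner D$. By compactness, there is $q<1$ such that the left-hand side is at most $q\Phi(z)$ for $g=\psi_{T,u}$, $u\in\AC$ and $z\in D_0$.

Fix $z\in D_0$. The function $t\mapsto\Phi(\psi_{t,u}z)\Jac\psi_{t,u}(z)$ is nonincreasing. Whenever $\theta_{jT}u\in\AC\cap\theta_{-T}\AC$, the trajectory is in $D_0$ at the times $(j+1)T$ and $(j+2)T$, and between them the function is multiplied by at most $q$. By the ergodic theorem, such $j$ have positive frequency for all $u$ in a set of positive measure. For these $u$ we obtain $\liminf_{t\to\infty}\frac1t\log\Jac\psi_{t,u}(z)<0$. Since $|\log\Jac g|$ is bounded by a multiple of $|\kappa(g)|$, it follows that $\lambda(\nu)\neq0$.
\end{proof}

\section{Nonuniformly Hyperbolic Chain Control Sets}\label{sec_main}

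We return to an arbitrary connected non-compact semisimple group $G$ with finite center. Let $\Sigma_*\subset\Sigma$ be the set of simple roots which belong to ideals of $\fg$ isomorphic to $\sltwo$. The preceding results combine to the following classification.

\begin{theorem}\label{thm_main}
For $\Theta_1,\Theta_2\subset\Sigma$, the following are equivalent:
\begin{enumerate}
\item[(i)] Some right-invariant system on $G$ has $\Terg=\Theta_1$ and $\Theta(\phi)=\Theta_2$.
\item[(ii)] $\Theta_1\subset\Theta_2$ and $\Theta_1\cap\Sigma_*=\Theta_2\cap\Sigma_*$.
\end{enumerate}
If they hold, the system can be chosen with at most two inputs, and with one input if $\Theta_2\backslash\Theta_1$ contains no root of a simple ideal of real rank one. If $G$ is split, it can be chosen accessible and with one input.
\end{theorem}

\begin{proof}
Both flag types are computed ideal by ideal. So (i) implies (ii) by Lemma \ref{lem_flagtype} and Proposition \ref{prop_sl2}.

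Assume (ii). Suppose first that $\Theta_2\backslash\Theta_1$ contains no root of a simple ideal of real rank one. Then Proposition \ref{prop_higherrank} applies to every non-compact simple ideal, and we add the resulting systems, using the same input in all of them. The sum has the required flag types. It is again of the form \eqref{eq_xpm}, and $(H_+,H_-)$ may be chosen freely in a nonempty open subset of $\fa_{\Theta_1}\times\fa$. If $G$ is split, all simple ideals of real rank one are isomorphic to $\sltwo$, so we are in this case, and Lemma \ref{lem_accessible} provides an accessible choice.

In general, let $U$ be a triangle around $0$ whose projection to the first axis is $[-1,1]$. On the rank one ideals whose root lies in $\Theta_2\backslash\Theta_1$ we use Proposition \ref{prop_rankone}. On the other non-compact simple ideals we use Proposition \ref{prop_higherrank}, driven by the first input. The projection $U\to[-1,1]$ has an affine right inverse. So it maps control functions onto control functions and ergodic measures onto ergodic measures, and the flag types on the latter ideals are unchanged.
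\end{proof}

\begin{corollary}\label{cor_torus}
For $\Theta\subsetneq\Sigma$, exactly one of the following holds:
\begin{enumerate}
\item[(i)] $\Sigma\backslash\Theta\subset\Sigma_*$, i.e., $\F_\Theta$ is a product of real projective lines. Then no right-invariant system has a nonuniformly hyperbolic chain control set on $\F_\Theta$.
\item[(ii)] There is a right-invariant system all of whose chain control sets on $\F_\Theta$ are nonuniformly hyperbolic.
\end{enumerate}
If $\Sigma_*=\emptyset$, there is one system for which every flag manifold of positive dimension is itself a nonuniformly hyperbolic chain control set.
\end{corollary}

\begin{proof}
Let $\Sigma\backslash\Theta\subset\Sigma_*$. Then $\langle\Theta\rangle$ is $\WC$-invariant. If $E_{\Theta,w}$ is not uniformly hyperbolic, Theorem \ref{thm_known}(ii) gives a root $\alpha\in\Theta(\phi)\backslash\Theta$. By Proposition \ref{prop_sl2}, there is a constant control $u$ with $\alpha(\kappa(\psi_{t,u}))=o(t)$. The fiber of $\MC_\Theta(w)$ over $u$ is compact and invariant, so it carries an ergodic measure. The exponent of this measure along the projective line belonging to $\alpha$ is zero.

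If $\Sigma\backslash\Theta\not\subset\Sigma_*$, apply Theorem \ref{thm_main} with $\Theta_1=\emptyset$ and $\Theta_2=\Sigma\backslash\Sigma_*$. All ergodic measures are hyperbolic by Lemma \ref{lem_measures}. The set $\langle\Theta_2\rangle$ is $\WC$-invariant and not contained in $\langle\Theta\rangle$, so no $E_{\Theta,w}$ is uniformly hyperbolic. The last assertion follows from Theorem \ref{thm_known}(i).
\end{proof}

\begin{remark}
If the control range of the system in Proposition \ref{prop_higherrank} is reduced to $[-\rho,\rho]$ with $\rho<1$, every interval is mixed. Then Lemma \ref{lem_mixed}, compactness and \eqref{eq_birkhoff} give $\Theta(\phi)=\emptyset$. For $\Theta_1=\emptyset$ and $\Theta_2=\Sigma$, the $|\WC|$ uniformly hyperbolic chain control sets on $\F$ therefore explode to all of $\F$ at $\rho=1$, while no ergodic measure loses its hyperbolicity. Up to a factor $2$, the system \eqref{eq_sl3} is the case $\fg=\mathfrak{sl}(3,\R)$, $H_+=-H_-=\diag(1,0,-1)$, with $I$ consisting of the first simple root.
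\end{remark}

\begin{remark}
In \cite{DK1}, the necessity of the condition in Theorem \ref{thm_known}(ii) is deduced from a zero Lyapunov exponent for a constant control. Such an exponent need not exist: if $\Terg=\emptyset$, every trajectory of a constant control converges to a hyperbolic equilibrium. The theorem itself is not affected. On a fiber of positive dimension over a constant control, either the velocity of a nonstationary orbit or, if there is no such orbit, any nonzero vector tangent to the fiber stays bounded in both time directions. This already excludes uniform hyperbolicity.
\end{remark}

In view of the first remark, one might expect that a slightly larger control range always produces a zero exponent. We finally show that this is false, even for accessible systems. Let $\mathrm{Sp}(6,\R)$ be the group of symplectic $6\times6$ matrices. Its simple roots satisfy $\alpha_k(\kappa(g))=\log(s_k/s_{k+1})(g)$ for $k=1,2,3$, and $s_4=1/s_3$.

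\begin{theorem}\label{thm_interval}
For every $\bar\rho>1$ there are $A,B$ generating $\mathfrak{sp}(6,\R)$ such that the system $X(u)=A+uB$, $U=[-\rho,\rho]$, satisfies $\Theta(\phi)=\emptyset$ for $0<\rho<1$ and
\begin{equation*}
  \Terg=\emptyset,\quad\Theta(\phi)=\{\alpha_3\}\qquad\mbox{for }1\leq\rho\leq\bar\rho.
\end{equation*}
In the latter range, all chain control sets on $\F$ are nonuniformly hyperbolic.
\end{theorem}

\begin{proof}
We obtain the thresholds $\delta$ and $\delta\bar\rho$ for a small $\delta>0$. Replacing $B$ by $\delta B$ then gives the assertion on the flag types, and the last statement follows from Theorem \ref{thm_known}(ii) and Lemma \ref{lem_measures}.

\emph{Step 1.} We choose the matrices. Let
\begin{equation*}
  F_0=\begin{pmatrix}0&1&0\\ -\delta^2&1&0\\ 0&-1&2\end{pmatrix},\qquad
  F_1=\begin{pmatrix}0&0&0\\ -1&2&0\\ 1&0&0\end{pmatrix},
\end{equation*}
and let $\fv\subset\mathfrak{sp}(6,\R)$ be the linear space of all matrices
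\begin{equation*}
  \begin{pmatrix}f\ep_3^\top&R\\ q\,\ep_3\ep_3^\top&-\ep_3f^\top\end{pmatrix},\qquad f\in\R^3,\quad R=R^\top,\quad q\in\R.
\end{equation*}
Put $A=\diag(F_0,-F_0^\top)+V_0$ and $B=\diag(F_1,-F_1^\top)+V_1$ with $V_0,V_1\in\fv$.

For fixed $\delta>0$, the pairs $(V_0,V_1)$ for which $A$ and $B$ generate form a Zariski open set, and we claim that it is nonempty. The pair $(\ep_3^\top,F_0)$ is observable, so $F_0+f\ep_3^\top$ has the eigenvalues $1,10,100$ for a suitable $f$. Take $V_0$ with this $f$ and with $R=0$, $q=0$. In an eigenbasis, $A$ is diagonal and the roots take distinct nonzero values at it. By observability, $\ep_3^\top$ vanishes on no eigenvector, so some $V\in\fv$ has all its root components different from zero. Then $A$ and $V$ generate, and hence so do $A$ and $B$ for $V_1=sV$ with $s$ large.

For $\delta=0$ and $V_0=0$, the matrix $A$ has the eigenvalues $2,1,0,0,-1,-2$. By the roughness of exponential dichotomies \cite{Cop}, applied after shifting the spectrum by $3/2$ and by $1/2$, the functions $\log(s_1/s_2)$ and $\log(s_2/s_3)$ grow uniformly for all systems with values in some neighborhood of this matrix. We fix a small $\delta>0$ and then a small generating pair $(V_0,V_1)$ such that, for $|u|\leq\delta\bar\rho$, the matrix $A+uB$ lies in this neighborhood and the parameters of $V_0+uV_1$ satisfy $q(u)>0$ and $R(u)$ positive definite. Then $\Theta(\phi)\subset\{\alpha_3\}$ for $\rho\leq\delta\bar\rho$.

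\emph{Step 2.} We use a monotone quadratic form, in the manner of Wojtkowski \cite{Woj}. For $z=(x,y)\in\R^3\times\R^3$ let $\QC(z)=x^\top y$. Along the solutions of $\dot z=X(u(t))z$,
\begin{equation*}
  \frac{\rmd}{\rmd t}\QC(z)=q(u)x_3^2+y^\top R(u)y\geq0.
\end{equation*}
Suppose that $\QC$ is constant along a nonzero solution on $[0,\infty)$. Then $y=0$ and $x_3=0$. The equation for $x_3$ gives $x_2=ux_1$ almost everywhere, so $\dot x_1=ux_1$ and $x_1$ has no zero. The quotient $\xi=x_2/x_1$ equals $u$ almost everywhere and satisfies
\begin{equation*}
  \dot\xi=\xi^2-\delta^2.
\end{equation*}
Hence, $\theta_tu$ converges to one of the constants $\pm\delta$. For every control without this property, the semidefinite form $\QC(\psi_{T,u}z)-\QC(z)$ is therefore positive definite for large $T$, since its kernel decreases with $T$.

\emph{Step 3.} We show that $\alpha_3\notin\Terg$. For $T,c>0$, let $\AC$ be the set of controls with $\QC(\psi_{T,u}z)\geq\QC(z)+c|z|^2$ for all $z$. We have $\QC(z)\leq\frac12|z|^2$, with equality on the three-dimensional subspace $x=y$. Following the vectors of this subspace, we obtain
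\begin{equation}\label{eq_s3}
  \alpha_3(\kappa(\psi_{nT,u}))=2\log s_3(\psi_{nT,u})\geq\log(1+c)\cdot\#\{0\leq j<n:\theta_{jT}u\in\AC\}.
\end{equation}
If $\nu$ is ergodic and not the Dirac measure at $\pm\delta$, then Step 2 and recurrence give $\nu(\AC)>0$ for suitable $T,c$. Integrating \eqref{eq_s3} yields $\alpha_3(\lambda(\nu))>0$.

For the constants $u=\pm\delta$, an eigenvalue of $X(u)$ on the imaginary axis would give a nonzero periodic or constant solution. Along it $\QC$ would be constant, so that $\dot x_1=\pm\delta x_1\neq0$, a contradiction.

\emph{Step 4.} If $\rho<\delta$, no control converges to $\pm\delta$. By Step 2 and compactness, $\AC=\UC$ for suitable $T,c$, and \eqref{eq_s3} gives $\alpha_3\notin\Theta(\phi)$. If $\rho\geq\delta$, the control $u(t)=-\delta\tanh\delta t$ has the solution
\begin{equation*}
  x_1=\frac{1}{\cosh\delta t},\qquad x_2=\dot x_1,\qquad x_3=0,\qquad y=0,
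\end{equation*}
which is bounded on $\R$. Uniform growth of $\log(s_3/s_4)=2\log s_3$ would give a splitting of $\R^6$ into a uniformly expanded and a uniformly contracted bundle, which excludes such a solution. Hence, $\alpha_3\in\Theta(\phi)$.
\end{proof}

\begin{remark}
The systems of Proposition \ref{prop_higherrank} lie in $\fg'$, so they are not accessible unless $G$ is split. We do not know whether all pairs in Theorem \ref{thm_main} are realized by accessible systems on every group, nor whether the second input in Proposition \ref{prop_rankone} is needed.
\end{remark}

\end{document}
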